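\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Projected Solutions for Generalized Nash Games with Non-ordered Preferences via Brouwer's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A projected solution takes the place of an equilibrium when the feasible strategies of a game may lie outside its choice sets. Sultana and Valecha proved two existence theorems for such solutions under non-ordered preferences, one through a quasi-variational inequality and the other through Himmelberg's fixed point theorem. We prove both by one short argument. We separate each strategy from its preferred set by an arbitrary unit vector, and an explicit formula turns these vectors into a continuous single-valued map. Brouwer's theorem gives a fixed point of this map, and its projection is a projected solution. No multi-valued fixed point theorem, continuous selection or partition of unity is needed.
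\end{abstract}

\section{Introduction}
The generalized Nash equilibrium problem (GNEP), which goes back to Arrow-Debreu \cite{AD}, describes players who restrict each other's options. Let $\Lambda=\{1,\dots,N\}$ be the set of players. Player $i$ has a choice set $X_i\subseteq\R^{n_i}$, and we put $n=\sum_{i\in\Lambda}n_i$ and $X=\prod_{i\in\Lambda}X_i$. We write $x=(x_{-i},x_i)$ to single out the strategy of player $i$ in a profile $x\in\R^n$. At a profile $x\in X$, this player is confined to a set $K_i(x)$, over which an objective function is to be maximized.

Preferences that fail to be complete or transitive have no objective function. Shafer-Sonnenschein \cite{SS} therefore worked with the set $P_i(x)$ of strategies that player $i$ strictly prefers to $x_i$ at the profile $x$. An equilibrium of the game $\Gamma=(X_i,K_i,P_i)_{i\in\Lambda}$ is then a profile $\tilde x\in X$ with
\[
\tilde x_i\in K_i(\tilde x),\qquad P_i(\tilde x)\cap K_i(\tilde x)=\emptyset\qquad(i\in\Lambda).
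\]
They obtained equilibria from Kakutani's theorem when each $P_i$ has open graph. Lower semi-continuous preferences with open values were treated through normal cones by Bueno-Cotrina-Garc\'ia \cite{BCG} and Sultana-Valecha \cite{SV0}.

If $K_i(x)$ is allowed to leave $X_i$, there may be no feasible profile in $X$ at all. Aussel-Sultana-Vetrivel \cite{ASV} introduced projected solutions for this situation; see also Bueno-Cotrina \cite{BC}. Sultana-Valecha \cite{SV} extended the notion to non-ordered preferences and proved two existence theorems. The first \cite[Theorem 4.1]{SV} concerns compact choice sets and lower semi-continuous preferences with open values. It rests on Tan's existence theorem for multi-valued quasi-variational inequalities \cite{Tan}. The second \cite[Theorem 4.2]{SV} allows unbounded choice sets but requires open graphs, and it rests on Himmelberg's theorem \cite{Him}. For games with objective functions, Calder\'on-Cotrina \cite[Theorem 3.5]{CC}, following Castellani-Giuli-Latini \cite{CGL}, compose the constraints with the projection onto $X$ and apply Kakutani's theorem. The same composition reduces both theorems of \cite{SV} to an ordinary equilibrium theorem such as \cite[Corollary 3.1]{SV0}, but the difficulty then lies in the theorem quoted.

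The purpose of this note is to derive both theorems of \cite{SV} directly from Brouwer's theorem. In Section \ref{sec:var} we record the preferences in a bounded, possibly discontinuous, function $u$ on a compact convex set $Q$, and we state a variational condition on $u$ that yields a projected solution. In Section \ref{sec:ex} we meet this condition by maximizing
\[
\inf_{a\in Q}\big\{\norm{y-a}+\langle u(a),z-y\rangle\big\}-\norm{z-y}^2
\]
over the feasible $z$. However irregular $u$ is, this expression is continuous in $(y,z)$ and strictly concave in $z$, so the maximizer is a continuous function of $y$.

The ingredients have known sources. We take the composition with the projection from \cite{CC}, and the use of unit normals and their limits from \cite{BC,BCG,SV0,SV}. Subtracting a quadratic term, so that Brouwer's theorem can replace Kakutani's, is the idea of Geanakoplos \cite{Gea}, who starts from given continuous payoffs. The infimum is of the type used for the Pasch-Hausdorff envelope \cite[Chapter 9]{RW}, and we examine it along a segment as in Danskin's theorem \cite{Dan}. Our contribution is the function displayed above and the resulting proof, which we have not seen elsewhere.

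\section{Preliminaries}
All norms are Euclidean, and $co(A)$ and $\overline A$ stand for the convex hull and the closure of a set $A$. Let $Y\subseteq\R^m$. A multi-valued map $F:Y\rightrightarrows\R^p$, possibly with empty values, is
\begin{itemize}
\item \emph{closed} if $y^k\to y$ in $Y$, $w^k\in F(y^k)$ and $w^k\to w$ imply $w\in F(y)$;
\item \emph{lower semi-continuous} (l.s.c.) if, whenever $y^k\to y$ in $Y$ and $w\in F(y)$, there are points $w^k\in F(y^k)$, defined for all large $k$, with $w^k\to w$.
\end{itemize}
Both properties pass at once to finite products of maps and to compositions $F\circ h$ with a continuous function $h$.

\subsection{Tools Required for the Proof}
Besides elementary facts on compactness and convexity, we use three classical results.

\begin{lemma}[{\cite[Chapter I]{KS}}]\label{proj}
Let $X\subseteq\R^n$ be non-empty, closed and convex. Then each $y\in\R^n$ has a unique nearest point $Pr_X(y)$ in $X$, and the function $Pr_X$ is continuous.
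\end{lemma}

\begin{lemma}[{\cite[Theorem 11.3]{Roc}}]\label{sep}
Let $A\subseteq\R^m$ and $a\in\R^m\setminus co(A)$. Then some unit vector $v$ satisfies $\langle v,w-a\rangle\geq0$ for all $w\in A$. (If $A=\emptyset$, any unit vector does.)
\end{lemma}

\begin{theorem}[{Brouwer; see \cite[Chapter 17]{AB}}]\label{brouwer}
A continuous function from a non-empty compact convex subset of $\R^n$ into itself has a fixed point.
\end{theorem}

\section{A Variational Condition for Projected Solutions of GNEP}\label{sec:var}
Let each choice set $X_i\subseteq\R^{n_i}$ be non-empty, closed and convex. The constraint maps are $K_i:X\rightrightarrows\R^{n_i}$, with product $K=\prod_{i\in\Lambda}K_i$, and the preference maps are $P_i:\R^n\rightrightarrows\R^{n_i}$. Following \cite{SV}, we call $\tilde x\in X$ a \emph{projected solution} of $\Gamma=(X_i,K_i,P_i)_{i\in\Lambda}$ if some $\tilde y\in\R^n$ satisfies
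\begin{itemize}
\item[(a)] $\tilde x=Pr_X(\tilde y)$;
\item[(b)] $\tilde y\in K(\tilde x)$, and $P_i(\tilde y)\cap K_i(\tilde x)=\emptyset$ for all $i\in\Lambda$.
\end{itemize}
Define a set $Q$ and a map $C:Q\rightrightarrows Q$ by
\begin{equation}\label{QC}
Q=\prod_{i\in\Lambda}co\big(\overline{K_i(X)}\big),\qquad C(y)=K(Pr_X(y)).
\end{equation}

\subsection{Sufficient Condition in Terms of Separating Vectors}
For a function $u:Q\to\R^n$ and $y\in Q$, let $L_u(y)$ be the set of all limits $\lim_k u(a^k)$ with $a^k\to y$ in $Q$. We look for a point $\tilde y\in Q$ such that
\begin{equation}\label{V}
\tilde y\in C(\tilde y)\quad\text{and}\quad
\forall\,z\in C(\tilde y)\ \ \exists\,v\in L_u(\tilde y):\ \langle v,z-\tilde y\rangle\leq0.
\end{equation}
The vector $v$ may depend on $z$. For this reason we never have to take convex hulls of normal vectors.

\begin{theorem}\label{suff}
Let $u=(u_i)_{i\in\Lambda}:Q\to\R^n$, and suppose that for every $i\in\Lambda$:
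\begin{itemize}
\item[(a)] the restriction of $P_i$ to $Q$ is l.s.c.\ and has open values;
\item[(b)] for each $a\in Q$, the vector $u_i(a)$ has norm one and
\begin{equation}\label{normal}
\langle u_i(a),w-a_i\rangle\geq0\quad\text{for all } w\in P_i(a).
\end{equation}
\end{itemize}
If $\tilde y$ satisfies \eqref{V}, then $\tilde x=Pr_X(\tilde y)$ is a projected solution of $\Gamma$.
\end{theorem}
\begin{proof}
We have $\tilde y\in C(\tilde y)=K(\tilde x)$. Fix $i\in\Lambda$ and $z_i\in K_i(\tilde x)$. Applying \eqref{V} to $z=(\tilde y_{-i},z_i)$, we find $a^k\to\tilde y$ in $Q$ such that $u_i(a^k)$ tends to a unit vector $v_i$ with $\langle v_i,z_i-\tilde y_i\rangle\leq0$. Every $w\in P_i(\tilde y)$ is a limit of points $w^k\in P_i(a^k)$, so \eqref{normal} gives
\[
\langle v_i,w-\tilde y_i\rangle=\lim_k\,\langle u_i(a^k),w^k-a^k_i\rangle\geq0.
\]
If $z_i$ belonged to the open set $P_i(\tilde y)$, we could take $w=z_i-\varepsilon v_i$ with a small $\varepsilon>0$ and obtain $\langle v_i,z_i-\tilde y_i\rangle\geq\varepsilon$, a contradiction. Hence $P_i(\tilde y)\cap K_i(\tilde x)=\emptyset$.
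\end{proof}

\section{Existence of Projected Solutions}\label{sec:ex}
The next lemma shows that \eqref{V} can be met without any continuity of $u$.

\begin{lemma}\label{key}
Let $Q\subset\R^n$ be any non-empty compact convex set, let $C:Q\rightrightarrows Q$ be closed and l.s.c.\ with non-empty convex values, and let $u:Q\to\R^n$ be bounded. Then some $\tilde y\in Q$ satisfies \eqref{V}.
\end{lemma}
\begin{proof}
For $y,z\in Q$, put
\begin{equation}\label{f}
f(y,z)=\inf_{a\in Q}\big\{\norm{y-a}+\langle u(a),z-y\rangle\big\}-\norm{z-y}^2.
\end{equation}
The functions in braces are affine in $z$. Since $u$ is bounded, they are also bounded and Lipschitz in $(y,z)$, uniformly in $a$. Their infimum is therefore finite, Lipschitz, and concave in $z$. Thus $f$ is continuous and strictly concave in $z$, and $f(y,\cdot)$ has a unique maximizer $b(y)$ on the compact convex set $C(y)$.

The function $b:Q\to Q$ is continuous, by the usual argument for Berge's maximum theorem. Indeed, as $Q$ is compact, it suffices to show that $y^k\to y$ and $b(y^k)\to z$ imply $z=b(y)$. Closedness of $C$ gives $z\in C(y)$. Any $w\in C(y)$ is a limit of points $w^k\in C(y^k)$, and $f(y^k,b(y^k))\geq f(y^k,w^k)$ yields $f(y,z)\geq f(y,w)$. So $z=b(y)$.

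By Theorem \ref{brouwer}, there is a point $\tilde y=b(\tilde y)\in C(\tilde y)$. Let $z\in C(\tilde y)$ and $d=z-\tilde y$. For each integer $k\geq1$ we have $\tilde y+d/k\in C(\tilde y)$, and so
\[
f(\tilde y,\tilde y+d/k)\leq f(\tilde y,\tilde y)=\inf_{a\in Q}\norm{\tilde y-a}=0.
\]
By \eqref{f}, we can therefore choose $a^k\in Q$ with
\begin{equation}\label{ak}
\norm{\tilde y-a^k}+\frac1k\langle u(a^k),d\rangle\leq\frac{\norm{d}^2+1}{k^2}.
\end{equation}
Since $u$ is bounded, \eqref{ak} shows that $a^k\to\tilde y$. It also shows that $\langle u(a^k),d\rangle\leq(\norm{d}^2+1)/k$. A cluster point $v$ of the bounded sequence $u(a^k)$ thus lies in $L_u(\tilde y)$ and satisfies $\langle v,d\rangle\leq0$.
\end{proof}

We can now prove the existence theorem.

\begin{theorem}\label{main}
Let $Q$ be given by \eqref{QC}, and suppose that for every $i\in\Lambda$:
\begin{itemize}
\item[(a)] $X_i\subseteq\R^{n_i}$ is non-empty, closed and convex;
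\item[(b)] $K_i:X\rightrightarrows\R^{n_i}$ is closed and l.s.c., its values are non-empty and convex, and $K_i(X)$ is bounded;
\item[(c)] the restriction of $P_i$ to $Q$ is l.s.c.\ and has open values;
\item[(d)] $y_i\notin co(P_i(y))$ for all $y\in Q$.
\end{itemize}
Then $\Gamma=(X_i,K_i,P_i)_{i\in\Lambda}$ has a projected solution.
\end{theorem}
\begin{proof}
By (a), (b) and Lemma \ref{proj}, the set $Q$ is non-empty, compact and convex, and the map $C$ in \eqref{QC} is closed and l.s.c.\ with non-empty convex values. By (d) and Lemma \ref{sep}, we may pick, for each $a\in Q$ and $i\in\Lambda$, a unit vector $u_i(a)$ satisfying \eqref{normal}. The function $u=(u_i)_{i\in\Lambda}$ is bounded, so Lemma \ref{key} gives a point $\tilde y$ satisfying \eqref{V}. By Theorem \ref{suff}, $Pr_X(\tilde y)$ is a projected solution.
\end{proof}

\begin{remark}
Theorem \ref{main} contains both existence theorems of \cite{SV}.
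\begin{itemize}
\item[(i)] \cite[Theorem 4.1]{SV} is the case where each $X_i$ is compact and each $P_i$ is l.s.c.\ on all of $\R^n$. Its hypothesis that $K(X)$ is relatively compact makes each coordinate projection $K_i(X)$ bounded.
\item[(ii)] \cite[Theorem 4.2]{SV} assumes (a), (b), (d) and that each $P_i$ has open graph. This implies (c): the values are open, and one can take $w^k=w$ in the definition of lower semi-continuity.
\end{itemize}
\end{remark}

\begin{remark}
The shortest route to Theorem \ref{main} that we can assemble from earlier work passes to the map $C$, as in \cite{CC}, and then follows \cite{SS}. Written out, it needs four auxiliary results:
\begin{itemize}
\item[(i)] the maps $co\,P_i$ are l.s.c.\ with open convex values and, in finite dimensions, therefore have open graphs \cite{Zhou};
\item[(ii)] the feasible points farthest from the complement of such a graph form an upper semi-continuous map;
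\item[(iii)] taking convex hulls preserves this upper semi-continuity;
\item[(iv)] Kakutani's theorem, which is usually derived by applying Brouwer's theorem to a sequence of continuous approximations (compare \cite[Section 4.2]{GLPT}).
\end{itemize}
In our proof, the limit in Theorem \ref{suff} takes the place of (i), and only the single-valued case of the argument for (ii) remains. Items (iii) and (iv) are not needed. They are replaced by the formula \eqref{f} and the inequality \eqref{ak}.
\end{remark}

\begin{remark}
Kakutani's theorem is in fact a quick consequence of Lemma \ref{key}. Let $F:Q\rightrightarrows Q$ be closed with non-empty convex values. Apply the lemma with $C\equiv Q$ and any choice of $u(a)\in F(a)-a$, and take for $z$ in \eqref{V} the point of $F(\tilde y)$ nearest to $\tilde y$. The corresponding $v$ satisfies $\tilde y+v\in F(\tilde y)$, because $F$ is closed. The nearest point property gives $\langle z-\tilde y,\tilde y+v-z\rangle\geq0$. Hence $\norm{z-\tilde y}^2\leq\langle v,z-\tilde y\rangle\leq0$, and $\tilde y=z\in F(\tilde y)$.
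\end{remark}

\end{document}
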